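# Learning Instance-Optimal Policies in the Linear Bandit Setting without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic linear bandit with finitely many arms, the best achievable regret is asymptotically $c\log T$, where $c$ depends on the whole noise distribution. Known policies that attain this constant are told the family of that distribution. In this paper, we show that this knowledge is not needed. We give a single policy that matches the optimal constant of an oracle that knows the noise law. The noise only needs a finite moment of some unknown order $p>1$. The same holds for continuous noise with unknown arm-dependent scales, and for generalized linear bandits with an unknown exponential family. For irregular noise laws, the match can fail at countably many parameters on each ray, and we prove that no policy avoids such exceptions. These results follow from a regret bound that holds for arbitrary classes of bandit instances. In the linear case, our policy also has worst-case regret $\tilde O(\sqrt{dT}+d^2)$ under unit variance.

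## 1 Introduction

The linear bandit is the basic model of exploration in which pulling one arm gives information about the others. There are $K$ arms with known features $\phi_a\in\mathbb R^d$, and arm $a$ has mean reward $\mu_a=\langle\phi_a,\theta\rangle$ for an unknown $\theta$. A learner that pulls arms $A_1,\dots,A_T$ suffers the regret

$$R_T=\mathbb E\Big[\sum_{t=1}^T(\mu_\star-\mu_{A_t})\Big],\qquad \mu_\star=\max_a\mu_a .$$

For standard Gaussian noise, Lattimore and Szepesvári [2017] found the smallest possible value of $\lim R_T/\log T$ and a policy that attains it.

In applications the noise law is rarely known, and the optimal constant is sensitive to it. For example, the constant is typically positive for Gaussian noise, but it is zero for uniform noise of the same variance. The optimal allocation of exploratory pulls depends on the law too. Estimating the variance is therefore not enough. Plugging in an estimate of the law does not work directly either, because the relevant Kullback–Leibler divergences are discontinuous in it.

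For bandits without structure, Chan [2020] and Baudry et al. [2020] showed that one policy can be optimal in every one-parameter exponential family. Their policies compare each arm with the current leader. In a linear bandit, optimal exploration may require pulling an arm that is already known to be bad [Lattimore and Szepesvári, 2017], which such comparisons do not do. To our knowledge, it has remained open whether a linear bandit policy can be instance-optimal without knowing the reward family. We answer this question.

**Key contributions:** We propose a policy, DVC, and bound its asymptotic regret for an arbitrary class of instances (Theorem 4.1). We deduce that it attains the known-family constant in linear bandits with unknown noise, in their heteroscedastic version, and in generalized linear bandits with an unknown family (Theorem 4.2). Several arms may be optimal. We also prove a near-optimal worst-case bound (Theorem 4.3). Finally, we show that the exceptional instances in Theorem 4.2 cannot be removed by any policy (Theorem 4.4).

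## 2 Background and Notation

An *instance* is a tuple $P=(P_1,\dots,P_K)$ of reward laws on $\mathbb R$, each with a finite absolute moment of some order $p>1$. Neither $p$ nor the moment is known. All rewards are independent. We write $\mu_a(P)$ for the means and $S(P)$ for the set of optimal arms. For the true instance we write $\mu_a$, $S_\star$ and $\Delta_a=\mu_\star-\mu_a$. We abbreviate $\int g\,d\nu$ to $\nu g$.

A *model* is any set $\mathcal M$ of instances. As in Lattimore and Szepesvári [2017], a policy may depend on the horizon $T$. It is *consistent* on $\mathcal M$ if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance in $\mathcal M$.

For a set $\mathcal Q$ of $K$-tuples of laws, consider the program

$$\inf\Big\{\sum_{a\notin S_\star}n_a\Delta_a\ :\ n_a>0,\ \ \sum_{a\notin S_\star}n_a\,\mathrm{KL}(P_a\|Q_a)\ge1\ \text{ for all }Q\in\mathcal Q\Big\}.\tag{1}$$

An *alternative* to $P$ is an instance $Q\in\mathcal M$ such that $Q_a=P_a$ for all $a\in S_\star$ and $\mu_b(Q)>\mu_\star$ for some $b$. Let $c(P,\mathcal M)$ be the value of (1) when $\mathcal Q$ is the set of alternatives. Every policy that is consistent on $\mathcal M$ satisfies

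$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c(P,\mathcal M).\tag{2}$$

This bound goes back to Lai and Robbins [1985], Burnetas and Katehakis [1996] and Graves and Lai [1997]. Appendix C recalls its proof, since we allow ties and infinite divergences.

Several policies attain (2) in structured problems with a known reward family [Graves and Lai, 1997; Lattimore and Szepesvári, 2017; Combes et al., 2017]. For Gaussian linear bandits, Kirschner et al. [2021] combine this with a near-optimal worst-case bound. The most general results we know are those of Dong and Ma [2023] and Wagenmaker and Foster [2023]. They assume uniform convergence or covering conditions on the likelihood ratios of the model. Such conditions are not available for the class of all noise laws, which has no dominating measure.

Another line of work removes knowledge of the family in unstructured bandits. Baransi et al. [2014] let the history of the most sampled arm stand in for the unknown family. Chan [2020] and Baudry et al. [2020, 2021] turned this idea into policies that are optimal in every one-parameter exponential family. Chan treats Gaussian arms with unknown variances by a separate policy.

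For heavy tails, Agrawal et al. [2021] attain (2) when a moment bound is known. If no bound is known and the laws of the arms are unrelated, logarithmic regret is impossible [Ashutosh et al., 2021]. Genalti and Metelli [2026] describe the resulting trade-offs. For linear bandits, Jun and Kim [2024] adapt to the noise level in worst-case bounds. Our question is the bandit counterpart of adaptive estimation [Stein, 1956; Bickel, 1982].

## 3 Measure of hardness

We now define the constants that appear in our upper bounds. Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line. The probability laws on $\bar{\mathbb R}$ form a compact metrizable space under weak convergence.

**Definition 3.1 (weak alternative).** An instance $Q\in\mathcal M$ is a *weak alternative* to $P$ if $Q_a=P_a$ for all $a\in S_\star$ and $\mu_b(Q)\ge\mu_\star$ for some $b\notin S_\star$. We write $\bar c(P,\mathcal M)$ for the value of (1) over weak alternatives.

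**Definition 3.2 (limit alternative).** A tuple $Q$ of laws on $\bar{\mathbb R}$ is a *limit alternative* to $P$ if $Q_a=P_a$ for all $a\in S_\star$, and there are $\ell\in S_\star$ and $Q^1,Q^2,\ldots\in\mathcal M$ such that

$$Q^k_a\to Q_a\text{ weakly for all }a,\qquad \mu_\ell(Q^k)\to\mu_\star,\qquad S(Q^k)\cap S_\star=\emptyset .$$

We write $c^+(P,\mathcal M)$ for the value of (1) over limit alternatives.

Let $V=\{(\langle\phi_a,\theta\rangle)_a:\theta\in\mathbb R^d\}\subseteq\mathbb R^K$. In each example below, $\mathcal M_F$ is the model of an oracle that knows $F$. Our learner only knows $\mathcal M=\bigcup_F\mathcal M_F$.

**Example 1 (unknown noise).** Let $F$ range over all non-degenerate mean-zero laws with a finite moment of some order $p>1$. The model $\mathcal M_F$ consists of the instances with rewards $x_a+\xi$, where $x\in V$ and $\xi\sim F$. Put $d_F(u)=\mathrm{KL}(\xi\,\|\,u+\xi)$, the divergence between the two laws, and put $\sigma_a=1$.

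**Example 2 (unknown noise and scales).** Let $F$ be as in Example 1 and have no atoms. The rewards are $x_a+\sigma_a\xi$, where $x\in V$ and the scales $\sigma_a>0$ are arbitrary. Put $d_F(u)=\inf_{s>0}\mathrm{KL}(\xi\,\|\,u+s\xi)$.

**Example 3 (unknown exponential family).** Suppose that $V$ contains the all-ones vector $\mathbf 1$, so the model has an intercept. Let $F$ range over all measures, not concentrated at one point, for which $\Omega_F=\{t:\int e^{ty}F(dy)<\infty\}$ is nonempty and open. Arm $a$ has the law $F^{x_a}(dy)\propto e^{x_ay}F(dy)$, where $x\in V\cap\Omega_F^K$. This is a generalized linear bandit whose family, and hence whose link function, is unknown.

In Examples 1 and 2, the constraint that defines $c(P,\mathcal M_F)$ is

$$\sum_{a\notin S_\star}n_a\,d_F(u_a/\sigma_a)\ge1\quad\text{for all }u\in V\text{ with }u|_{S_\star}=0\text{ and }u_b>\Delta_b\text{ for some }b\notin S_\star.\tag{3}$$

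For $\bar c(P,\mathcal M_F)$, the condition $u_b>\Delta_b$ becomes $u_b\ge\Delta_b$.

## 4 Proposed Algorithm

Our policy runs a short pilot, plans an experiment, tests the outcome, and falls back on a safe routine if the test fails. This architecture is due to Lattimore and Szepesvári [2017] and Dong and Ma [2023]. We change the plan and the test so that they use no likelihoods.

Fix a sequence $g_1=0,g_2,g_3,\dots$ of continuous compactly supported functions that is uniformly dense among all such functions. By inserting zeros, we may assume $\|g_j\|_\infty\le j$. Set $g_j(\infty)=0$ and define

$$D_J(\nu\|Q)=\max_{j\le J}\big\{\nu g_j-\log Qe^{g_j}\big\}.$$

By the Donsker–Varadhan formula, $D_J$ increases to $\mathrm{KL}$ as $J\to\infty$ (Lemma C.1). We call the policy DVC, for Donsker–Varadhan certification. Testing with a smoothed empirical divergence goes back to the universal tests of Hoeffding [1965] and Zeitouni and Gutman [1991].

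For $T\ge16$, set

$$L=\log T,\qquad J=\lceil\log L\rceil,\qquad m=\lceil L^{1/4}\rceil,\qquad B=\lceil8\log(KT^3)\rceil,$$

$$\bar N=\lceil JL\rceil,\qquad h=L+K\log J,\qquad H=Km^2+4BJ^2m+K\bar N .$$

Let $\mathrm{MoM}(k,b)$ denote the median of $k$ averages, each taken over $b$ independent observations.

The safe routine $\mathrm{Elim}(A)$ is phased elimination [Lattimore and Szepesvári, 2020, Chapter 22] with median-of-means estimates [Bubeck et al., 2013]. It uses features in $\mathbb R^d$ in which the means of every instance in $\mathcal M$ are linear. In Examples 1 and 2 these are the given features. For any other model we may take the standard basis and $d=K$.

The routine starts with active set $A$ and runs phases $r=1,2,\dots$ until time $T$. In phase $r$, let $\pi$ be a fixed optimal design on the active set (Lemma C.3). A *batch* pulls each active arm $\lceil4^{r+1}d\,\pi(a)\rceil$ times and returns the least-squares estimates of the active means. The phase runs $BJ$ batches and combines their estimates by $\mathrm{MoM}(B,J)$. It then removes every arm whose estimate is more than $2^{1-r}$ below the largest.

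> **Algorithm 1: DVC**
>
> **Input:** a model $\mathcal M$ and a horizon $T$. If $H>\sqrt T$, run $\mathrm{Elim}([K])$ instead of the steps below.
>
> 1. **Pilot.** Pull each arm $m^2$ times. Let $\tilde P_a$ be its empirical law and $\tilde\mu_a$ its $\mathrm{MoM}(m,m)$ estimate. Choose $\ell\in\arg\max_a\tilde\mu_a$. Set $\tilde\Delta_a=\tilde\mu_\ell-\tilde\mu_a$ and $S=\{a:\tilde\Delta_a\le2/J\}$.
> 2. **Level.** Compute $\check\mu=\mathrm{MoM}(B,4J^2m)$ from fresh pulls of $\ell$. Define
> $$\mathcal H=\{Q\in\mathcal M:\ |\mu_\ell(Q)-\check\mu|<1/J,\ \ S(Q)\cap S=\emptyset\},$$
> $$W(\nu,N)=\inf_{Q\in\mathcal H}\ \sum_{a=1}^KN_a\,D_J(\nu_a\|Q_a).$$
> 3. **Plan.** Call an integer vector $N$ *admissible* if $N_a=\bar N$ on $S$, $m^2\le N_a\le\bar N$ off $S$, and $W(\tilde P,N)\ge h+2K\bar N/J^2$. Choose an admissible $N$ that minimizes $\sum_{a\notin S}N_a\tilde\Delta_a$. If there is none, run $\mathrm{Elim}([K])$.
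> 4. **Test.** Take $N_a$ fresh pulls of each arm $a$, with empirical law $\hat P_a$. If $W(\hat P,N)\ge h$, run $\mathrm{Elim}(S)$. Otherwise run $\mathrm{Elim}([K])$.

Here $\inf\emptyset=\infty$. Given $\ell$, $S$ and $N$, the quantity $W$ is an upper semicontinuous function of finitely many real statistics, so the policy is measurable for every $\mathcal M$. At most $H$ pulls are made before $\mathrm{Elim}$ starts.

Three features of DVC matter. First, its test is valid whatever the size of $\mathcal M$, because a false certificate must reject the true instance. Second, the arms in $S$ receive about $JL$ pulls, far more than $L$, and these normally cost nothing. They force every surviving hypothesis to match the laws of the optimal arms, which pins down the noise.

Third, closeness of laws does not imply closeness of means, which is why Step 2 is needed. Consider two arms with means $\theta$ and $-\theta$. Noise with a rare, very negative value lets an instance with $\theta<0$ imitate one with $\theta>0$ on the first arm. Step 2 rules out this imitation using only pulls of the leader.

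We can now state our general bound.

**Theorem 4.1.** *For every model $\mathcal M$ and every $P\in\mathcal M$, the regret of DVC satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c^+(P,\mathcal M).$$

*Proof.* The full proof is in Appendix A. It shows that a false certificate has probability $O(1/T)$, and then uses compactness to show that any feasible allocation is eventually admissible after a small inflation. ∎

**Theorem 4.2.** *Run DVC with the model $\mathcal M=\bigcup_F\mathcal M_F$ of Example 1, 2 or 3. For every $F$ and every $P\in\mathcal M_F$,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\bar c(P,\mathcal M_F)<\infty .$$
*Moreover, $\lim_TR_T/\log T=c(P,\mathcal M_F)$, the optimal constant for known $F$, in each of the following cases:*

1. *In Example 3, always.*
2. *In Examples 1 and 2, whenever $d_F:\mathbb R\setminus\{0\}\to[0,\infty]$ is upper semicontinuous.*
3. *In Examples 1 and 2, for any fixed $F$, scales and $\mu\in V$, at the instance with means $t\mu$, for all but countably many $t>0$.*

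*Proof.* **Step 1: reduction to the known family.** Let $Q$ be a limit alternative to $P$ in $\mathcal M$, with arm $\ell$ and sequence $Q^k$. If some $\mathrm{KL}(P_a\|Q_a)$ is infinite, then $Q$ imposes no constraint in (1). So assume that all are finite. We claim that there is a weak alternative $Q'\in\mathcal M_F$ with $Q_a\le Q'_a$ on $\mathbb R$ for every $a$.

The claim gives $\mathrm{KL}(P_a\|Q_a)\ge\mathrm{KL}(P_a\|Q'_a)$. Hence $c^+(P,\mathcal M)\le\bar c(P,\mathcal M_F)$, and Theorem 4.1 gives the upper bound.

*Examples 1 and 2.* Let $x^k\in V$ be the mean vector of $Q^k$, and let $Z_k$ be a reward from $Q^k_\ell$ minus $x^k_\ell$. Then $Q^k_a$ is the law of $x^k_a+r^k_aZ_k$ for some $r^k_a>0$, with $r^k_a=1$ in Example 1. Since $Q^k_\ell\to P_\ell$ and $x^k_\ell\to\mu_\star$, the variables $Z_k$ converge in law to $Z=\sigma_\ell\xi$, where $\xi\sim F$.

Pass to a subsequence along which $x^k_a\to x_a\in[-\infty,\infty]$ and $r^k_a\to r_a\in[0,\infty]$ for all $a$. There are three degenerate cases.

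- If $r_a<\infty$ and $|x_a|=\infty$, then $Q_a(\mathbb R)=0$.
- If $r_a=0$ and $x_a$ is finite, then $Q_a$ is a point mass.
- If $r_a=\infty$, we are in Example 2. With primes denoting independent copies, $Q^k_a([-M,M])^2\le\Pr(|Z_k-Z'_k|\le2M/r^k_a)$. The limit superior of the right side is at most $\Pr(|Z-Z'|\le\delta)$ for every $\delta>0$. It is therefore zero, because $Z$ has no atoms. So $Q_a(\mathbb R)=0$.

Each case makes $\mathrm{KL}(P_a\|Q_a)$ infinite, since $P_a$ is non-degenerate. Thus $x\in V$, all $r_a\in(0,\infty)$, and $Q_a$ is the law of $x_a+r_aZ$. This shows $Q\in\mathcal M_F$. Since $\max_{b\notin S_\star}x^k_b>x^k_\ell$, we also get $\max_{b\notin S_\star}x_b\ge\mu_\star$. So $Q'=Q$ proves the claim.

*Example 3.* Here $Q^k_a(dy)=e^{t^k_ay}Q^k_\ell(dy)/z^k_a$, where $z_a^k$ is the normalizing constant and $t^k_\ell=0$. We have $t^k\in V$ because $\mathbf 1\in V$. The mean increases strictly with the tilt, so $\max_{b\notin S_\star}t^k_b>0$. Pass to a subsequence along which $t^k_a\to t_a\in[-\infty,\infty]$ for all $a$.

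Choose $y_0<y_1$ such that $P_\ell$ gives positive mass to both $(-\infty,y_0)$ and $(y_1,\infty)$. If $t_a=+\infty$, then
$$Q^k_a((-\infty,y_0))\le\frac{e^{-t^k_a(y_1-y_0)}}{Q^k_\ell((y_1,\infty))}\to0 .$$
Hence $Q_a((-\infty,y_0))=0$. Since $P_a$ and $P_\ell$ are equivalent, the divergence is infinite. The case $t_a=-\infty$ is symmetric. So $t$ is finite and lies in $V$.

Let $z_a=\int e^{t_ay}P_\ell(dy)\in(0,\infty]$. For every continuous compactly supported $g\ge0$,
$$\int g\,e^{t^k_ay}\,dQ^k_\ell\to\int g\,e^{t_ay}\,dP_\ell .$$
Letting $g\uparrow1$ shows that $\liminf_kz^k_a\ge z_a$. Consequently $Q_ag\le z_a^{-1}\int g\,e^{t_ay}dP_\ell$ for all such $g$.

If $z_a=\infty$, then $Q_a(\mathbb R)=0$, which is excluded. So $Q_a\le Q'_a$ on $\mathbb R$, where $Q'_a(dy)=e^{t_ay}P_\ell(dy)/z_a$, and $Q'\in\mathcal M_F$. For $a\in S_\star$, the inequality $P_a\le Q'_a$ between probability laws forces equality. Finally, $\max_{b\notin S_\star}t_b\ge0$, so $Q'$ is a weak alternative.

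**Step 2: finiteness.** It suffices to show, for each $b\notin S_\star$, that $\mathrm{KL}(P_b\|Q_b)$ is bounded away from zero over $Q\in\mathcal M_F$ with $\mu_b(Q)\ge\mu_\star$. In Examples 1 and 2, divergences tending to zero would give $Q_b\to P_b$ weakly, by Pinsker's inequality. By the convergence of types theorem, the location of $Q_b$ would then tend to $\mu_b<\mu_\star$. In Example 3, $\mathrm{KL}(F^x\|F^y)$ is positive and increasing in $y>x$.

So $\bar c<\infty$ at every instance. In particular, DVC is consistent and (2) applies to it. It remains to show that $\bar c=c$ in the three cases. The inequality $c\le\bar c$ is immediate.

**Step 3: weak and strict alternatives.** In Example 3, let $x$ be the parameter of $P$ and $x+u$ that of a weak alternative. Since $\Omega_F$ is open, $x+tu$ is the parameter of an alternative for $t>1$ close to $1$. Let $t\downarrow1$ and use the continuity of the divergence. This shows that every allocation feasible for $c$ is feasible for $\bar c$.

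In case 2, apply (3) to $tu$ and let $t\downarrow1$. Upper semicontinuity gives the same conclusion.

In case 3, let $P^t$ be the instance with means $t\mu$, and put $f(t)=c(P^t,\mathcal M_F)/t$. The objective defining $f(t)$ does not depend on $t$. Its constraints range over the $u$ with $u_b>t\Delta_b$ for some $b\notin S_\star$, where $\Delta$ denotes the gaps of $\mu$. Hence $f$ is nonincreasing, and
$$f(t)\le\bar c(P^t,\mathcal M_F)/t\le f(t')\qquad\text{for all }0<t'<t .$$
So $\bar c=c$ wherever $f$ is continuous, which is at all but countably many points. ∎

Adaptation costs little in the worst case. Recall that $\sqrt{dT}$ is already the minimax rate for $d$ unrelated Gaussian arms.

**Theorem 4.3.** *There is a universal constant $C$ such that, for all $T\ge16$ and all $P\in\mathcal M$ with variances and gaps at most $1$, DVC satisfies*
$$R_T\le C\big(\sqrt{dT\Lambda}+d^2\Lambda\big),\qquad\Lambda=\log(KT)\log\log T .$$

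*Proof.* The pulls before $\mathrm{Elim}$ cost at most $\sqrt T$. By Chebyshev's inequality and Lemma C.2, $|\check\mu-\mu_\ell|<1/J$ except with probability $T^{-3}$. By Lemma A.2, the set passed to $\mathrm{Elim}$ therefore contains an optimal arm except with probability $2/T$. The exception costs at most $2$. Lemma A.1(ii) bounds the remaining regret, and $BJ=O(\Lambda)$. ∎

Finally, the exceptions in case 3 of Theorem 4.2 are a feature of the problem.

**Theorem 4.4.** *Take Example 1 with $K=2$ and $V=\mathbb R^2$. For every policy that is consistent on $\mathcal M$, there are $F$ and $P\in\mathcal M_F$ such that*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\bar c(P,\mathcal M_F)>c(P,\mathcal M_F).$$

*Proof.* See Appendix B. ∎

## 5 Worked examples

### 5.1 Linear bandits

The table gives $d_F(u)$ for $u\ne0$. Case 2 of Theorem 4.2 covers every entry.

| Noise | Example 1 | Example 2 |
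|---|---|---|
| Standard Gaussian | $u^2/2$ | $\frac12\log(1+u^2)$ |
| Uniform on $[-1,1]$ | $\infty$ | $\log(1+\lvert u\rvert)$ |

In Example 1, DVC attains the constant of Lattimore and Szepesvári [2017] when the noise happens to be Gaussian. The same policy has regret $o(\log T)$ whenever the noise is bounded, since then $d_F(u)=\infty$ for $u\ne0$.

In Example 2 with $V=\mathbb R^K$, we recover the constants for Gaussian arms with unknown variances [Cowan et al., 2018] and for uniform arms with unknown supports [Cowan and Katehakis, 2015]. One policy now attains both, together with their versions for any linear structure.

Suppose next that $F$ has a Lipschitz log-density. Then $u\mapsto\mathrm{KL}(\xi\|u+s\xi)$ is continuous for each $s$, so $d_F$ is upper semicontinuous in both examples. DVC is therefore optimal at every instance with Laplace, logistic, or Student noise with more than one degree of freedom. This includes laws of infinite variance.

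### 5.2 Generalized linear bandits

In Example 3, one policy is optimal for logistic, Poisson, Gaussian and gamma bandits with canonical link, whatever the common variance or shape parameter.

If $\mathbf 1\notin V$, the same result gives the exact price of not knowing the family. Tilting $F$ adds a constant to all natural parameters, so the models $\mathcal M$ built from $V$ and from $V+\mathbb R\mathbf 1$ coincide. By (2) and Theorem 4.2, the optimal constant is the known-family constant of $V+\mathbb R\mathbf 1$. Not knowing the family thus costs exactly as much as adding an unknown intercept.

## 6 Conclusion and future work

We showed that linear and generalized linear bandits can be solved with the optimal instance-dependent constant without knowing the reward family, apart from exceptional instances that no policy can avoid. The reason is that the optimal arms reveal the family at no cost, and lower semicontinuity of the divergence is enough to use this information.

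DVC needs the horizon, and we make no claim that its optimization steps are efficient. Our proof also gives no rate for the $o(\log T)$ term. An anytime and efficient version would be valuable, as would an extension to Markov decision processes.

## A Proof of Theorem 4.1

Fix $P\in\mathcal M$. We may assume that some arm is suboptimal and that $c^+(P,\mathcal M)<\infty$. Except in Lemma A.1(ii), constants in $O(\cdot)$ may depend on $P$, $K$ and the features. Write $\|\nu-\nu'\|_J=\max_{j\le J}|\nu g_j-\nu'g_j|$.

### A.1 Regret of the safe routine

**Lemma A.1.** *Suppose that $A$ contains an optimal arm.*

*(i) The expected regret of $\mathrm{Elim}(A)$ is $O(JL)$.*

*(ii) If all variances and gaps are at most $1$, it is at most a universal constant times $\sqrt{BJdT}+BJd^2$.*

*Proof.* Call phase $r$ *accurate* if all its estimates have error less than $2^{-r}$. If phases $1,\dots,r$ are accurate, then the optimal arms of $A$ survive them, and every survivor has gap less than $2^{2-r}$. Phase $r$ takes at most $BJ(4^{r+1}d+d^2)$ pulls.

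(i) Choose $r_0\ge 1$ such that $2^{2-r_0}$ is below the smallest positive gap. Only finitely many batch estimators can occur in phases $r\le r_0$. They are integrable and unbiased, and they do not depend on $T$. Since $J\to\infty$, the law of large numbers shows that, for large $T$, an average of $J$ batches has error less than $2^{-r}$ with probability at least $3/4$.

By Lemma C.2, the first $r_0$ phases are accurate except with probability $Kr_0e^{-B/8}\le r_0T^{-3}$. These phases take $O(JL)$ pulls, and only optimal arms survive them.

(ii) By Lemma C.3, a batch estimate in phase $r$ has variance at most $4^{-r-1}$. By Chebyshev's inequality and Lemma C.2, all completed phases are accurate except with probability $KTe^{-B/8}\le T^{-2}$. In that case the arms pulled in phase $r$ have gap at most $2^{3-r}$. For every integer $q\ge0$, the expected regret is therefore at most
$$\sum_{r\le q}2^{3-r}BJ(4^{r+1}d+d^2)+2^{2-q}T+1\le BJ(64d\,2^q+8d^2)+2^{2-q}T+1 .$$
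Take the least $q\ge0$ with $4^q\ge T/(BJd)$. ∎

### A.2 Probability of a false certificate

Let $E_0$ be the event $\{|\check\mu-\mu_\ell|<1/J\}$.

**Lemma A.2.** *For every $T$, the probability that $E_0$ holds, $S\cap S_\star=\emptyset$, and the test in Step 4 succeeds is at most $1/T$.*

*Proof.* On this event $P\in\mathcal H$, so $\sum_aN_aD_J(\hat P_a\|P_a)\ge h$. Condition on Steps 1–3, which fix $N$. For each $(j_1,\dots,j_K)\in[J]^K$, the variable
$$\exp\Big(\sum_aN_a\big(\hat P_ag_{j_a}-\log P_ae^{g_{j_a}}\big)\Big)$$
has mean $1$. Markov's inequality and a union bound give probability at most $J^Ke^{-h}=1/T$. ∎

### A.3 Cost of the certificate

Define the deterministic sets
$$\mathcal H_J=\{Q\in\mathcal M:\ S(Q)\cap S_\star=\emptyset,\ \ |\mu_\ell(Q)-\mu_\star|\le2/J\text{ for some }\ell\in S_\star\}.$$

**Lemma A.3.** *If $n$ is feasible for $c^+(P,\mathcal M)$, then*
$$\liminf_{J\to\infty}\ \inf_{Q\in\mathcal H_J}\Big[\sum_{a\notin S_\star}n_aD_J(P_a\|Q_a)+\frac J2\sum_{a\in S_\star}D_J(P_a\|Q_a)\Big]\ge1 .$$

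*Proof.* Otherwise there are $\eta>0$, $J_k\to\infty$ and $Q^k\in\mathcal H_{J_k}$ for which the bracket is at most $1-\eta$. Pass to a subsequence along which the arm $\ell$ is constant and each $Q^k_a$ converges weakly on $\bar{\mathbb R}$ to some $Q_a$.

Fix $J$. By Lemma C.1, $0\le D_J\le D_{J_k}$ for large $k$, and $D_J$ is continuous in its second argument. Letting $k\to\infty$ gives
$$\sum_{a\notin S_\star}n_aD_J(P_a\|Q_a)\le1-\eta,\qquad D_J(P_a\|Q_a)=0\ \text{ for }a\in S_\star .$$
Now let $J\to\infty$. The same relations hold with $\mathrm{KL}$ in place of $D_J$. The second gives $Q_a=P_a$ on $S_\star$, so $Q$ is a limit alternative. The first then contradicts the feasibility of $n$. ∎

For large $T$ we have $H\le\sqrt T$, so the steps of Algorithm 1 are executed. Let $E$ be the event that $E_0$ holds and, for every arm $a$,
$$|\tilde\mu_a-\mu_a|<1/J,\qquad\|\tilde P_a-P_a\|_J\le J^{-2},\qquad\|\hat P_a-P_a\|_J\le J^{-2}.$$
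The last condition is required only if Step 4 is reached.

**Lemma A.4.** *Let $n$ be feasible for $c^+(P,\mathcal M)$ and let $\gamma\in(0,1]$. For large $T$, on the event $E$,*
$$\sum_{t\le T}\Delta_{A_t}\le(1+\gamma)L\sum_{a\notin S_\star}n_a\Delta_a+o(L),$$
*where the $o(L)$ term is deterministic.*

*Proof.* Take $T$ so large that $4/J$ is below the smallest positive gap. On $E$ we then have
$$S=S_\star,\qquad \ell\in S_\star,\qquad|\tilde\Delta_a-\Delta_a|<2/J,\qquad\mathcal H\subseteq\mathcal H_J .$$

Let $N^\circ_a=\lceil(1+\gamma)n_aL\rceil$ off $S_\star$ and $N^\circ_a=\bar N$ on $S_\star$. For large $T$ these numbers lie in $[m^2,\bar N]$. Also $\bar N\ge(1+\gamma)L\cdot J/2$. Lemmas C.1 and A.3 give
$$W(\tilde P,N^\circ)\ge W(P,N^\circ)-K\bar N/J^2\ge(1+\gamma)L-o(L).$$
Since $h+2K\bar N/J^2=L+o(L)$, the vector $N^\circ$ is admissible.

The chosen plan $N$ therefore satisfies $\sum_{a\notin S_\star}N_a\tilde\Delta_a\le\sum_{a\notin S_\star}N^\circ_a\tilde\Delta_a$. Off $S_\star$ we have $\tilde\Delta_a/\Delta_a=1+O(1/J)$. So Step 4 costs at most $(1+\gamma)L\sum_an_a\Delta_a+o(L)$.

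Step 1 costs $O(m^2)=o(L)$, and Step 2 costs nothing. Finally,
$$W(\hat P,N)\ge W(\tilde P,N)-2K\bar N/J^2\ge h .$$
So the policy runs $\mathrm{Elim}(S_\star)$, which has no regret. ∎

### A.4 Final regret bound

Choose $p\in(1,2]$ such that every arm has a finite $p$-th moment. By Lemma C.2, an average of at least $m$ rewards has error at least $1/J$ with probability $O(J^pm^{1-p})$, which tends to zero. So for large $T$ we have $\Pr(E_0^c)\le e^{-B/8}\le T^{-3}$, and each pilot estimate fails with probability at most $e^{-m/8}$.

Each empirical law in the definition of $E$ is based on at least $m^2$ observations, and $|g_j|\le J$ for $j\le J$. Hoeffding's inequality gives
$$\Pr(E^c)\le T^{-3}+Ke^{-m/8}+4KJe^{-m^2/(2J^6)}=o(L^{-2}).$$

On $E^c$, the pulls before $\mathrm{Elim}$ cost $O(H)=O(L^2)$. The routine uses fresh rewards. If its input contains an optimal arm, its conditional expected regret is $O(JL)$ by Lemma A.1(i). By Lemma A.2, its input contains no optimal arm with probability at most $1/T+T^{-3}$, and then it costs $O(T)$. So $E^c$ contributes $O(1)$ to the regret.

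Combining this with Lemma A.4,
$$R_T\le(1+\gamma)\log T\sum_{a\notin S_\star}n_a\Delta_a+o(\log T).$$
Let $\gamma\downarrow0$ and take the infimum over feasible $n$. ∎

## B Proof of Theorem 4.4

Let $\Pr(Z=z)=2^{-|z|}/3$ for $z\in\mathbb Z$. For integers $u\ge0$, put
$$\kappa(u)=\mathrm{KL}(Z\|Z+u)=(\log2)\big(\mathbb E|Z-u|-\mathbb E|Z|\big).$$
This is strictly increasing in $u$, because $\Pr(Z\le u)>1/2$.

For a law $\lambda$ on $[0,1)$, let $U\sim\lambda$ be independent of $Z$. Let $P^\lambda$ be the instance whose two rewards are distributed as $Z+U+1$ and $Z+U$. Its gap is $1$, and its noise law $F$ is that of $Z+U-\mathbb EU$. We have $d_F(u)=\kappa(u)$ at integers $u\ge0$, and by (3),
$$c(P^\lambda,\mathcal M_F)=\frac1{\inf_{u>1}d_F(u)},\qquad\bar c(P^\lambda,\mathcal M_F)=\frac1{\inf_{u\ge1}d_F(u)}.$$

Suppose that $\lambda$ has a positive step density. Then the density $f$ of $Z+U$ is almost everywhere continuous, and $\log(f(y)/f(y-u))$ is bounded uniformly in $y$ and $u\in[1,2]$. By dominated convergence, $d_F(u)\to\kappa(1)$ as $u\downarrow1$. By (2), the policy has $\liminf_TR_T(P^\lambda)/\log T\ge1/\kappa(1)$.

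Let $\lambda_1$ be uniform and $T_0=1$. Given $\lambda_i$, choose $T_i>T_{i-1}$ such that
$$R_{T_i}(P^{\lambda_i})\ge(1-1/i)\,\frac{\log T_i}{\kappa(1)} .$$
Then set
$$\gamma_i=2^{-i}T_i^{-2},\qquad w_i=e^{-i/\gamma_i},\qquad\lambda_{i+1}=(1-\gamma_i)\lambda_i+\gamma_i\,\mathrm{Unif}[0,w_i).$$
Each $\lambda_i$ has a positive step density. The sequence converges in total variation to a law $\lambda$ with $\mathrm{TV}(\lambda,\lambda_i)\le T_i^{-2}$.

Runs of length $T_i$ on $P^\lambda$ and $P^{\lambda_i}$ can be coupled to agree except with probability $1/T_i$. Their regrets therefore differ by at most $1$. Hence
$$\limsup_TR_T(P^\lambda)/\log T\ge1/\kappa(1).$$

It remains to compute $d_F$ for this $\lambda$. Let $u$ be a non-integer and let $v\in(0,1)$ be the fractional part of $-u$. Only finitely many of the intervals $[0,w_i)$ reach $v$, so the density of $\lambda$ is at most some $C_v$ on $[v,1)$.

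Consider the event that a number has fractional part in $[0,w_i)$. For $Z+U$ it has probability at least $\gamma_i/2$. For $Z+U+u$ and large $i$, it has probability at most $C_vw_i$. By data processing,
$$d_F(u)\ge\frac{\gamma_i}2\log\frac1{C_vw_i}-\log2\to\infty\qquad(i\to\infty).$$
So $d_F$ is infinite off the integers. Therefore $\bar c=1/\kappa(1)>1/\kappa(2)=c$. ∎

## C Tools

**Lemma C.1.** *For laws $\nu,\nu',Q$ on $\bar{\mathbb R}$, the quantity $D_J(\nu\|Q)$ is nonnegative, is weakly continuous in $Q$, and increases to $\mathrm{KL}(\nu\|Q)$ as $J\to\infty$. Moreover, $|D_J(\nu\|Q)-D_J(\nu'\|Q)|\le\|\nu-\nu'\|_J$.*

*Proof.* The Donsker–Varadhan formula [Dembo and Zeitouni, 1998, Lemma 6.2.13] states that $\mathrm{KL}(\nu\|Q)=\sup_g\{\nu g-\log Qe^g\}$, where $g$ ranges over bounded continuous functions. Adding a constant to $g$ changes nothing, so we may take $g(\infty)=0$. The $g_j$ are uniformly dense among such functions. The other claims follow from the definition and from $g_1=0$. ∎

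**Lemma C.2.** *If each of $k$ independent estimates has error less than $\rho$ with probability at least $3/4$, then so does their median, except with probability $e^{-k/8}$. For $p\in(1,2]$, the average $\bar X$ of $b$ independent copies of $X$ satisfies*
$$\Pr(|\bar X-\mathbb EX|\ge\rho)\le2\rho^{-p}b^{1-p}\,\mathbb E|X-\mathbb EX|^p .$$

The first claim follows from Hoeffding's inequality. The second follows from Markov's inequality and the moment bound of von Bahr and Esseen [1965].

**Lemma C.3 (Kiefer–Wolfowitz; Lattimore and Szepesvári [2020, Theorem 21.1]).** *For any finite set of vectors $\phi_a\in\mathbb R^d$, there is a distribution $\pi$, supported on at most $d(d+1)/2$ of them, such that $\phi_a^\top\big(\sum_b\pi(b)\phi_b\phi_b^\top\big)^{-1}\phi_a\le d$ for all $a$. The inverse is taken on the span of the vectors.*

**Proof of (2).** Let $Q$ be an alternative, let $N_a(T)$ count the pulls of arm $a$, and let $G$ be the event that at least $T/2$ pulls are in $S_\star$. By consistency and Markov's inequality, $\Pr_P(G^c)+\Pr_Q(G)\le T^{-1+o(1)}$.

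By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-D}$, where $D$ is the divergence between the laws of the two histories. The chain rule then gives
$$D=\sum_{a\notin S_\star}\mathbb E_P[N_a(T)]\,\mathrm{KL}(P_a\|Q_a)\ge(1-o(1))\log T .$$

Assume that the limit inferior in (2) is finite. Take a subsequence that attains it and along which $\mathbb E_P[N_a(T)]/\log T\to n_a$ for all $a\notin S_\star$. For every $\gamma>0$, the vector $(n_a+\gamma)_a$ is feasible in (1). Indeed, the constraint of $Q$ is trivial if one of its divergences is infinite, and it follows from the display otherwise. Letting $\gamma\downarrow0$ proves (2). ∎
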